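\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Explicit Linear Codes with Constant Overhead at Fixed Error Probability: From Downlink Massive Random Access to Binary-Input Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In downlink massive random access (DMRA), one broadcast carries individual messages for $k$ active users drawn at random from $n$. At any fixed outage probability, a random matrix does this with constant overhead, and it is also a near-optimal erasure code. We show that a single deterministic matrix does as well. Fix a prime power $q$, and let $\min\{m,n-m\}$ exceed a constant times $\log(1/\epsilon)$. We construct an $m\times n$ matrix over $\F_q$, in time polynomial in $m$, $\log n$ and $1/\epsilon$ per column, in which $k$ uniformly chosen columns fail to have full rank with probability at most $q^{-|m-k|}/(q-1)+\epsilon$, for every $k$. The method extends to every binary-input symmetric channel with finite output alphabet and capacity in $(0,1)$. At any fixed error probability, it builds in deterministic polynomial time linear codes within $O(1)$ bits of the largest possible code size. On the erasure channel, where explicit linear codes were known to come within $n^{1/2+o(1)}$ bits, decoding also takes polynomial time. On other channels we use maximum-likelihood decoding. The exponents in the construction time are large.
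\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a base station with one $q$-ary message for each of $k$ active users, drawn uniformly from a population of $n$. No user knows who else is active. For this downlink massive random access (DMRA) problem, Song, Attiah and Yu \cite{say} showed by random coding that a constant overhead suffices. Liao and Zhang \cite{lz} obtained this with a deterministic codebook, a greedily built covering array. Their array takes exponential time and storage, and they asked for efficient, structured constructions. They later observed that Reed--Solomon codes solve the problem when the alphabet is a field with at least $n$ elements \cite{lz2}.

What can replace a Reed--Solomon code when the alphabet is small? Give user $i$ a vector $a_i\in\F_q^m$, broadcast $c\in\F_q^m$, and let the user read the inner product $\langle c,a_i\rangle$. An active set can be sent arbitrary messages exactly when its vectors are linearly independent. For example, with the seven nonzero vectors of $\F_2^3$, three bits serve every pair of users and $28$ of the $35$ triples. With random vectors, $m=k+\delta$ symbols fail with probability at most $q^{-\delta}/(q-1)$, whatever $n$ and $k$ are.

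The matrix with columns $a_i$ is also a parity-check matrix, and it corrects an erasure pattern exactly when it serves the corresponding active set. A deterministic version would therefore give explicit codes within a constant number of bits of the optimum on the binary erasure channel (BEC). At constant rate, the best guarantee that we know for explicit linear codes is $n^{1/2+o(1)}$ bits \cite{rm}. It does not reach even the $\sqrt n$ (dispersion) term of the optimal code size.

In this paper we construct such a matrix. Throughout, ``explicit'' means computable in deterministic polynomial time.
\begin{itemize}
\item Theorem \ref{thm:main} matches the bound $q^{-\delta}/(q-1)$ up to an additive $\epsilon$. It holds over every fixed finite field, whenever $\min\{m,n-m\}$ exceeds a constant times $\log(1/\epsilon)$.
\item Theorem \ref{thm:law} shows that, as $\epsilon\to0$, a random set of columns has asymptotically the same rank distribution as a random matrix.
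\item Theorem \ref{thm:bms} treats binary-input symmetric channels with finite output alphabet and capacity in $(0,1)$. At fixed error probability, it gives explicit linear codes within $O(1)$ bits of the optimum over all codes, under maximum-likelihood (ML) decoding.
\end{itemize}

The idea is to let the active set supply the randomness that the codebook lacks. Split the users into blocks, each with logarithmically many active users. Impose slightly too few equations in each block, and map the remaining solutions into an extension field. Since the active set is random, the image is a random subspace. A small matrix, found greedily, makes every nonzero field element almost equally likely to lie in this subspace. Once the blocks are joined by a Reed--Solomon code, the expected number of solutions depends essentially only on the supports of its codewords. These are known exactly, and the count agrees with that of a random matrix. In particular, the fluctuations of the block loads cancel.

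Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:pro} sets up the problem. Section \ref{sec:main} gives the construction and its analysis, and Section \ref{sec:bms} extends it to noisy channels. Section \ref{sec:num} lists some numerical values, and Section \ref{sec:con} concludes.

\section{Related Works}\label{sec:rel}

\subsection{Massive Access and Retrieval}

The codes of \cite{say,lz} have variable length and zero error. Ours have fixed length and a small outage probability. Encoding by solving a random linear system is standard for retrieval data structures \cite{dp,porat}. When $n$ is a sufficiently large power of $m$, small-bias sets \cite{nn} already provide suitable deterministic columns. The difficulty lies in smaller populations, especially $n$ proportional to $m$.

Small \emph{families} of matrices, most of which handle any given erasure pattern, are constructed in \cite{cheraghchi,ccs}. A base station knows the active set, so it can select a member of such a family and announce its choice. A channel encoder does not know the erasures and cannot make that selection. We require a single matrix.

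\subsection{Explicit Codes near Capacity}

The optimal code size at fixed error probability is known to within $O(1)$ bits for the channels considered here, with achievability by random coding; see \cite{ppv,tt}. Polar codes with large kernels come within $n^{1/2+\alpha}$ bits for any fixed $\alpha>0$, on the BEC \cite{fhmv} and on all binary-input symmetric channels \cite{gry}. They have quasi-linear decoders, which we do not match. Reed--Muller codes were recently shown to come within $n^{1/2+o(1)}$ bits on the BEC \cite{rm}.

Our codes are generalized concatenated codes \cite{forney,bz}. The closest analysis is that of Thommesen \cite{th83,th87}. He showed that maximum distance separable outer codes with \emph{randomly chosen} inner codes attain the Gilbert--Varshamov bound and the random coding exponent. We count outer codewords by their supports, as he does. What we add is a condition on a \emph{fixed} inner code under which the channel takes the place of that random choice, with a total loss of only a factor $1+o(1)$. The inner code is found by the method of conditional expectations; related deterministic searches appear in \cite{pr,ade}. Theorem \ref{thm:law} follows a kernel one coordinate at a time, as in Didier's use of generalized weights \cite{didier}.

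\section{Problem Formulation}\label{sec:pro}

Fix a prime power $q$ and write $\F=\F_q$. Logarithms are binary, except for $\ln$. Implied constants may depend on $q$. For $A\in\F^{m\times n}$ and $S\subseteq\{1,\ldots,n\}$, let $A_S$ consist of the columns $a_i$, $i\in S$.

The \textbf{active set} $S$ is a uniformly random subset of size $k$. Its messages $w_i\in\F$ are arbitrary.

\textbf{Encoding:} The base station solves $\langle c,a_i\rangle=w_i$, $i\in S$, and broadcasts $c\in\F^m$. It declares an outage if $\rank A_S<k$.

\textbf{Decoding:} Active user $i$ outputs $\langle c,a_i\rangle$.

The overhead is $m-k$ symbols. We study the \textbf{rank deficiency}
\begin{equation}
\Delta(S)=\min\{k,m\}-\rank A_S .
\end{equation}
For $k\le m$, $\Delta(S)=0$ means that there is no outage, and that the code $\ker A$ corrects erasures on $S$. For $k\ge m$, it means that the code generated by $A$ can be decoded from the symbols in $S$. All these tasks are solved by Gaussian elimination. For a uniformly random $A$, a union bound over one-dimensional subspaces gives
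\begin{equation}\label{eq:random}
\Pr\{\Delta(S)>0\}\le\frac{q^{-|m-k|}}{q-1}.
\end{equation}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every prime power $q$ there is a constant $c_q$ with the following property. Let $0<\epsilon\le1/2$ and $\min\{m,n-m\}\ge c_q\log(1/\epsilon)$. There is a matrix $A\in\F^{m\times n}$ such that, for every $0\le k\le n$ and a uniformly random $k$-subset $S$,
\begin{equation}\label{eq:main}
\Pr\{\Delta(S)>0\}\le\frac{q^{-|m-k|}}{q-1}+\epsilon .
\end{equation}
Any column of $A$ can be computed deterministically in time polynomial in $m$, $\log n$ and $1/\epsilon$, with an exponent depending on $q$.
\end{theorem}

We first describe the matrix and state two lemmas. We then deduce the theorem, and prove the lemmas afterwards.

\subsection{Construction}

Split the $n$ coordinates into $N$ consecutive blocks whose lengths $b_j$ differ by at most one, and write $x=(x_1,\ldots,x_N)$ with $x_j\in\F^{b_j}$. Take positive integers $s,h$ such that
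\begin{equation}\label{eq:par}
N\le q^{4h},\qquad 0\le r:=m-Ns\le4hN .
\end{equation}
Put $d=s+4h$, and identify $\F^{4h}$ with the field $\mathbb{L}$ of order $q^{4h}$.

Block $j$ has an \textbf{inner matrix} $G_j\in\F^{d\times b_j}$, and we write
\[
G_jx_j=(u_j,v_j)\in\F^s\times\mathbb{L}.
\]
Choose distinct $\xi_1,\ldots,\xi_N\in\mathbb{L}$. For $v\in\mathbb{L}^N$, let $R(v)$ consist of the first $r$ coordinates over $\F$ of the Reed--Solomon syndrome
\[
\Big(\sum_jv_j,\ \sum_j\xi_jv_j,\ \ldots,\ \sum_j\xi_j^{N-1}v_j\Big).
\]
The matrix $A$ is defined by
\begin{equation}\label{eq:A}
Ax=(u_1,\ldots,u_N,R(v))\in\F^m .
\end{equation}

A \textbf{profile} is a function $\pi:\F^b\to[0,1]$ that depends only on the Hamming weight $\wt(x)$. Its mass is $\nu(\pi)=\sum_x\pi(x)$. We call $\pi$ \textbf{spread} if
\begin{equation}\label{eq:spread}
\sum_x\pi(x)^2\le q^{s-12h}.
\end{equation}
We call $G\in\F^{d\times b}$ \textbf{balanced} for $\pi$ if, for every $v\in\mathbb{L}$,
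\begin{equation}\label{eq:bal}
\sum_{x\ne0:\ Gx=(0,v)}\pi(x)\le q^{-d}\nu(\pi)+q^{-5h}.
\end{equation}

\begin{lemma}\label{lem:inner}
Given at most $q^h$ spread profiles on $\F^b$ with rational values, a matrix balanced for all of them can be computed deterministically in time polynomial in $b$, $q^d$ and the bit length of the values.
\end{lemma}

\begin{lemma}\label{lem:outer}
Suppose that each $G_j$ is balanced for a profile $\pi_j$ of mass $\nu_j\ge q^{s+h}$. Then
\begin{align}
\sum_{x\in\ker A}\prod_j\pi_j(x_j)\le{}&\prod_j\big(\pi_j(0)+2q^{-d}\nu_j\big)\nonumber\\
&+(1+2q^{-h})^Nq^{-m}\prod_j\nu_j.\label{eq:outer}
\end{align}
\end{lemma}

In our applications, the first term in (\ref{eq:outer}) is essentially the contribution of $x=0$. The second is essentially the contribution of the nonzero words under a random matrix.

\subsection{Analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
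Assume first that $m\le n/2$.

\emph{Parameters.} Put $K=\lceil120\ln q\rceil$. Take a multiple $h$ of $4$ with
\begin{equation}\label{eq:h}
12(2K+5)\ln(16m/\epsilon)\le h=O(\log(m/\epsilon)).
\end{equation}
In particular, $h\ge8$ and $q^{-h/4}\le\epsilon/(16m)$. If $c_q$ is large enough, then $m\ge(K+2)h$. Set
\[
N=\Big\lfloor\frac{m}{(K+2)h}\Big\rfloor,\qquad s=\lfloor m/N\rfloor-2h .
\]
Then $Kh\le s\le(2K+2)h$ and $2hN\le r<(2h+1)N$, so (\ref{eq:par}) holds. Also $b_j\ge2(s+2h)$. Since $q^d$ is polynomial in $m/\epsilon$, the field $\mathbb{L}$ can be constructed by exhaustive search.

\emph{Inner matrices.} Call an integer $\ell$ regular if $s+h\le\ell\le s+3h$. There are $2h+1\le q^h$ regular integers. For a block of length $b$, let $\pi_\ell(x)$ be the probability that a uniform $\ell$-subset of the block contains the support of $x$. Thus
\[
\pi_\ell(x)=\binom{\ell}{\wt(x)}\Big/\binom{b}{\wt(x)}\le(\ell/b)^{\wt(x)},
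\]
with $\pi_\ell(0)=1$ and $\nu(\pi_\ell)=q^\ell$. For regular $\ell$ we have $\ell/b\le3/4$, and hence
\begin{align*}
\sum_x\pi_\ell(x)^2&\le\sum_a\binom{\ell}{a}(q-1)^a(3/4)^a\\
&\le(7q/8)^\ell\le q^{s+3h}(7/8)^{Kh}\le q^{s-12h}.
\end{align*}
The last step uses $120\ln(8/7)>15$. So these profiles are spread. If $b<q^{4d}$, Lemma \ref{lem:inner} gives a matrix balanced for all of them, in time polynomial in $m/\epsilon$.

If $b\ge q^{4d}$, let the columns of $G$ run cyclically through $\F^d$. A sample of $\ell$ columns without replacement is then within total variation distance
\[
(\ell^2+\ell q^d)/b\le2dq^{-3d}
\]
of $\ell$ independent uniform vectors. The left side of (\ref{eq:bal}) is the expected number of nontrivial combinations of the sample that equal $(0,v)$. This number is at most $q^d$, and its mean for independent uniform vectors is $(q^\ell-1)q^{-d}$. Since $2dq^{-2d}\le q^{-d}\le q^{-5h}$, this $G$ is balanced too. In both cases a column of $A$ is computable in the stated time.

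\emph{Block loads.} Suppose that $|k-m|\le h/4$. Let $k_j$ be the number of elements of $S$ in block $j$. It is hypergeometric, and its mean $kb_j/n$ is within $h/4+2\le h/2$ of $s+2h$. The Chernoff bound holds for sampling without replacement \cite{hoeffding}: a deviation of at least $t$ from the mean $\mu$, with $t\le\mu$, has probability at most $2\exp(-t^2/(3\mu))$. Taking $t=h/2$ and using (\ref{eq:h}),
\[
\Pr\{k_j\text{ is not regular}\}\le2e^{-h/(12(2K+5))}\le\frac{\epsilon}{8m}.
\]
So all loads are regular, except with probability at most $\epsilon/8$.

\emph{Counting solutions.} Condition on regular loads $k_1,\ldots,k_N$. The parts of $S$ in the different blocks are now independent and uniform. The expected number of $x\in\ker A$ supported in $S$ is therefore the left side of (\ref{eq:outer}), with profile $\pi_{k_j}$ in block $j$. Here $q^{-d}\nu_j\le q^{-h}$, and $\prod_j\nu_j=q^k$ regardless of the individual loads. Lemma \ref{lem:outer} gives
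\begin{align*}
\E\big[q^{k-\rank A_S}\big]&\le(1+2q^{-h})^N(1+q^{k-m})\\
&\le(1+\epsilon/4)(1+q^{k-m}).
\end{align*}
Dividing by $q^{\max\{k-m,0\}}$, we obtain
\[
\E\big[q^{\Delta(S)}-1\big]\le q^{-|m-k|}+\epsilon/2 .
\]
Apply Markov's inequality and remove the conditioning. This proves (\ref{eq:main}) for $|k-m|\le h/4$, with $5\epsilon/8$ in place of $\epsilon$.

Subsets of independent sets are independent, and supersets of spanning sets are spanning. For $|k-m|>h/4$, the failure probability is thus at most its value at $k=m\pm h/4$, which is at most $q^{-h/4}+5\epsilon/8\le\epsilon$.

\emph{The case $m>n/2$.} Construct $A'$ as above with $n-m$ rows. It has full row rank, by (\ref{eq:main}) with $k=n$. Let the rows of $A$ be a basis of $\ker A'$. This is computable in the stated time because $n<2m$. The rank formula for dual codes,
\[
\rank A_S=k-(n-m)+\rank A'_{S^c},
\]
shows that the deficiency of $S$ in $A$ equals that of $S^c$ in $A'$. The set $S^c$ is uniform of size $n-k$, so (\ref{eq:main}) follows.
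\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
Denote the left side of (\ref{eq:bal}) by $X_{\pi,v}(G)$. For uniformly random $G$, its mean is
\[
\bar X_\pi=q^{-d}\sum_{x\ne0}\pi(x)\le q^{-d}\nu(\pi).
\]
For nonzero $x,x'$, the vectors $Gx$ and $Gx'$ are independent unless $x'$ is one of the $q-1$ nonzero multiples of $x$. In that case $\pi(x')=\pi(x)$. Hence
\[
\operatorname{Var}X_{\pi,v}\le(q-1)q^{-d}\sum_x\pi(x)^2\le q^{1-16h}.
\]
Define $\Psi(G)=\sum_{\pi,v}(X_{\pi,v}(G)-\bar X_\pi)^2$. There are at most $q^{5h}$ terms, so $\E\Psi\le q^{-10h}$. Any $G$ with $\Psi(G)\le q^{-10h}$ satisfies (\ref{eq:bal}) for all the profiles.

Fix the columns one at a time. At each step, choose among the $q^d$ candidates one that minimizes the conditional expectation of $\Psi$. This expectation never increases, so the final matrix is balanced.

It remains to compute the conditional expectations. Let $Y_i(a,a',y,y')$ count the pairs $(x,x')\in\F^i\times\F^i$ with weights $a,a'$ and with images $y,y'$ under the first $i$ columns. The table $Y_i$ has at most $(b+1)^2q^{2d}$ entries. The table $Y_{i+1}$ is a linear function of $Y_i$, with coefficients determined by column $i+1$. When each column is either fixed or independent and uniform, $\E Y_{i+1}$ is obtained from $\E Y_i$ by averaging these coefficients. The entries are rationals with $O(bd)$ bits. Finally, $\Psi$ is an affine function of $Y_b$, because profiles depend only on weight.
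\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
Put $\mu_j=q^{-d}\nu_j+q^{-5h}$. By (\ref{eq:A}) and (\ref{eq:bal}), the left side of (\ref{eq:outer}) is at most
\begin{align}
&\sum_{v\in\ker R}\prod_j\big(\pi_j(0)\mathbf{1}\{v_j=0\}+\mu_j\big)\nonumber\\
&\qquad=\sum_{J\subseteq\{1,\ldots,N\}}L_J\prod_{j\notin J}\pi_j(0)\prod_{j\in J}\mu_j,\label{eq:expand}
\end{align}
where $L_J$ counts the $v\in\ker R$ that vanish outside $J$. By the Vandermonde determinant, the first $|J|$ syndrome components define a bijection of $\mathbb{L}^J$ onto $\mathbb{L}^{|J|}$. Consequently
\[
L_J=\max\{1,q^{4h|J|-r}\}\le1+q^{4h|J|-r},
\]
and (\ref{eq:expand}) is at most
\[
\prod_j\big(\pi_j(0)+\mu_j\big)+q^{-r}\prod_j\big(\pi_j(0)+q^{4h}\mu_j\big).
\]
Since $\nu_j\ge q^{s+h}$, we have $\mu_j\le2q^{-d}\nu_j$ and
\[
\pi_j(0)+q^{4h}\mu_j\le q^{-s}\nu_j+2\le(1+2q^{-h})q^{-s}\nu_j .
\]
Together with $r+Ns=m$, these give (\ref{eq:outer}).
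\end{proof}

\subsection{The Rank Distribution}

For $q=2$ and $k=m$, the bound (\ref{eq:main}) is vacuous. Its validity for all $k$ at once nevertheless determines the limiting rank distribution.

\begin{theorem}\label{thm:law}
Fix $q$, and take any sequence of matrices from Theorem \ref{thm:main} with $\epsilon\to0$. The total variation distance between $\rank A_S$ and the rank of a uniformly random $m\times k$ matrix tends to zero, uniformly in $k$.
\end{theorem}

\begin{proof}
Both $m$ and $n-m$ tend to infinity. Order the columns at random, and let $S_k$ consist of the first $k$. Let $\mathcal{K}_k$ be the space of $x\in\ker A$ supported in $S_k$, and let $D_k$ be its dimension. Write $z_k(x)$ for the fraction of $S_k$ on which $x$ vanishes, and $\theta_k$ for the fraction on which all of $\mathcal{K}_k$ vanishes. Given $S_k,\ldots,S_n$, we have $D_{k-1}=D_k$ with probability $\theta_k$, and $D_{k-1}=D_k-1$ otherwise. Counting zeros coordinate by coordinate gives
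\begin{equation}\label{eq:zeros}
\sum_{x\in\mathcal{K}_k\setminus\{0\}}\Big(z_k(x)-\frac1q\Big)=\frac{q-1}{q}\big(q^{D_k}\theta_k-1\big).
\end{equation}

Fix an integer $j$ and $\eta>0$, and let $k=m+j$. We claim that, with probability tending to one, every nonzero $x\in\mathcal{K}_k$ has $|z_k(x)-1/q|<2\eta$.

A nonzero word with $z_k(x)\ge1/q+\eta$ remains in $\mathcal{K}_{k-t}$ with probability at least $(1/q+\eta)^t-o(1)$. For fixed $t>|j|$, (\ref{eq:main}) gives $\Pr\{D_{k-t}>0\}\le q^{j-t}+o(1)$. So such a word exists with probability at most $q^j(1+q\eta)^{-t}+o(1)$. Letting $t$ grow proves the upper half of the claim.

For the lower half, fix $J>|j|$. With probability at least $1-q^{-J}-o(1)$, we have $D_{m+J}=J$ and every nonzero word of $\mathcal{K}_{m+J}$ has $z_{m+J}(x)\le1/q+q^{-J}$. On this event, the positive terms of (\ref{eq:zeros}) at index $m+J$ total at most $1$, while the whole sum is at least $-1$. Hence at most $2/\eta$ words have $z_{m+J}(x)\le1/q-\eta$. Each of them remains in $\mathcal{K}_k$ with probability at most $q^{j-J}$. For words that remain, $z_k(x)-z_{m+J}(x)=o(1)$. Letting $J$ grow proves the claim.

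By (\ref{eq:zeros}), $\theta_k-q^{-D_k}\to0$ in probability. Consider the Markov chain that starts at $J$ and, from state $i$, stays with probability $q^{-i}$ and otherwise moves to $i-1$. The sequence $D_{m+J},\ldots,D_{m-J}$ can be coupled to agree with this chain, except with probability $q^{-J}+o(1)$.

The argument used only (\ref{eq:main}). By (\ref{eq:random}), it applies equally to a uniformly random $A$, with $A$ included in the conditioning. The two rank distributions are therefore within $2q^{-J}+o(1)$ for $|k-m|\le J$. For other $k$, both ranks are full except with probability $q^{-J}+o(1)$. Since $J$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Remarks}

\subsubsection{Storage and Addressing}
The $q^m$ combinations of the rows of $A$ form an array with $n$ columns. With $m=k+\delta$, it covers every message pattern on all but a fraction $q^{-\delta}/(q-1)+\epsilon$ of the active sets. The array is never stored. When $m\le n/2$, a user needs only the code parameters, the polynomial defining $\mathbb{L}$, its block label and its inner column. These take $O(\log(m/\epsilon))$ bits, independently of $n$. Given the columns of the active users, encoding takes $O(m^3)$ field operations.

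\subsubsection{Reception Overhead}
Take $q=2$ and $\epsilon=n^{-2}$, with $\min\{m,n-m\}\ge2c_2\log n$, and use $A$ as a generator matrix. If the code symbols arrive in random order, the expected number needed beyond $m$ is $\sum_{k=m}^{n}\Pr\{\rank A_{S_k}<m\}$. Theorem \ref{thm:law} gives the limit of each term, and (\ref{eq:main}) bounds the tail. As $n\to\infty$, the expected overhead tends to
\[
\sum_{i\ge1}\frac1{2^i-1}=1.6066\ldots\text{ bits},
\]
which is the value for random linear codes.

\section{Noisy Channels}\label{sec:bms}

A binary-input memoryless symmetric channel with finite output alphabet is a mixture of binary symmetric channels \cite{ru}. Equivalently, on input $X\in\F_2$ it outputs $(X+Z,T)$, where $(Z,T)\sim P$ is independent of $X$ and $T$ ranges over a finite set. Its capacity is $C=1-H$, where $H=H(Z|T)$, and its dispersion is $V=\operatorname{Var}[\log P(Z|T)]$. We assume $0<C<1$, which implies $V>0$.

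Let $M^*(n,\varepsilon)$ be the largest size of any code of length $n$ with average error probability at most $\varepsilon$. For fixed $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:conv}
\log M^*\le nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\chi\log n+O(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. Here $\chi=0$ if the channel is equivalent to a BEC \cite[Thm.~53]{ppv}, and $\chi=1/2$ otherwise \cite{tt}.

For $n$ channel uses, define
\[
\Gamma=\big|\{z\in\F_2^n:P(z|T^n)\ge P(Z^n|T^n)\}\big| .
\]
The random coding union bound for $m$ random parity checks is $\E\min\{1,2^{-m}\Gamma\}$.

\begin{theorem}\label{thm:bms}
Fix such a channel and a constant $c\ge1$. For all large $n$ and all $m$ with $|m-nH|\le n^{2/3}$, one can compute $A\in\F_2^{m\times n}$ deterministically, in time polynomial in $n$, such that the code $\ker A$ has ML error probability at most
\begin{equation}\label{eq:rcu}
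\E\min\{1,2^{-m}\Gamma\}+n^{-c}.
\end{equation}
For fixed $\varepsilon\in(0,1)$ and large $n$, a suitable such $m$ gives error probability at most $\varepsilon$ and dimension at least $\log M^*(n,\varepsilon)-O(1)$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $B=\sum_t2\sqrt{P(0,t)P(1,t)}\in(0,1)$. Choose $\omega\in(0,1/2)$ with binary entropy at most $H/2$. Choose a rational $\eta>0$ with
\[
30\eta<H,\qquad17\eta<\omega\log(1/B).
\]
Let $b=b_0\lceil\log n\rceil$, where the integer $b_0$ is chosen last. Use (\ref{eq:A}) with
\[
N=\lfloor n/b\rfloor,\quad h=\lfloor\eta b\rfloor,\quad s=\lfloor m/N\rfloor-2h .
\]
For large $n$, the blocks have length $b$ or $b+1$, and $s+2h=bH+O(1)$. For large $b_0$, (\ref{eq:par}) holds.

Call a joint type $\tau$ of a block $(z,t)$ typical if it is supported on the support of $P$ and is within $\zeta$ of $P$ in every entry. For a sequence $t$ with the appropriate marginal type, let $\nu(\tau)$ count the $z$ for which $(z,t)$ has type $\tau$. By the standard estimates for type classes, we can fix $\zeta>0$ such that, for large $b$ and every $(z,t)$ of typical type $\tau$,
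\begin{gather}
\Pr\{\text{a block has type }\tau\}\ge2^{-\eta b},\label{eq:t1}\\
|\log P(z|t)+bH|\le\tfrac{\eta b}2,\quad|\log\nu(\tau)-bH|\le\tfrac{\eta b}2.\label{eq:t2}
\end{gather}
In particular $P(z|t)\ge2^{-s-3h}$. It follows that
\begin{equation}\label{eq:t3}
\nu(\tau)\ge2^{s+h},\qquad\sum_{\tau'}\nu(\tau')\le2^{s+3h},
\end{equation}
where the sum is over the typical types with a given $T$-marginal. A block is atypical with probability $2^{-\Omega(b)}$. We can therefore choose $b_0$ so that all blocks are typical except with probability $n^{-c}/2$, and so that $(1+2^{1-h})^N\le1+n^{-c}/4$.

\emph{Inner matrices.} Write $(Z,T)$ for the variables of one block. For types $\tau,\tau'$ with the same $T$-marginal, let $\pi_{\tau\tau'}(x)$ be the probability that $(Z+x,T)$ has type $\tau'$ when $(Z,T)$ is uniform on the type class of $\tau$. By permutation symmetry this is a profile. It has mass $\nu(\tau')$, and $\pi_{\tau\tau'}(0)=\mathbf{1}\{\tau=\tau'\}$.

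There are $b^{O(1)}\le2^h$ such profiles, and their rational values can be computed in time $2^{O(b)}$. Apply Lemma \ref{lem:inner} to all those that are spread. This takes time polynomial in $n$.

We check that this includes every typical pair $\tau,\tau'$. If $(Z,T)$ and $(Z+x,T)$ are both typical, then $P(Z+x|T)/P(Z|T)\ge2^{-\eta b}$ by (\ref{eq:t2}). Under the channel law, the square root of this ratio has expectation $B^{\wt(x)}$. Markov's inequality and (\ref{eq:t1}) give
\[
\pi_{\tau\tau'}(x)\le2^{3\eta b/2}B^{\wt(x)} .
\]
At most $2^{H(b+1)/2}$ words have weight at most $\omega b$. Treating those separately and using (\ref{eq:t3}),
\[
\sum_x\pi_{\tau\tau'}(x)^2\le2^{H(b+1)/2}+2^{3\eta b/2}B^{\omega b}\,2^{s+3h}.
\]
By the choice of $\eta$, this is at most $2^{s-12h}$ for large $b$.

\emph{Error probability.} The receiver knows $T^n$ and $AZ^n$. Let it select the most likely noise vector with this syndrome among those typical in every block. The ML decoder is at least as good.

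Condition on typical block types $\tau_1,\ldots,\tau_N$. These determine $\Gamma$. The blocks remain independent, and each is uniform on its type class. Let $W$ count the vectors $z$ that are typical in every block, are at least as likely as $Z^n$, and satisfy $Az=AZ^n$. Then $W\ge1$, and an error requires $W\ge2$.

The first two conditions on $z$ depend only on the block types $(\tau_j')$ of $(z,T^n)$. Let $\mathcal{A}$ be the set of type sequences that satisfy them. Then
\[
\E W=\sum_{(\tau'_j)\in\mathcal{A}}\ \sum_{x\in\ker A}\prod_j\pi_{\tau_j\tau'_j}(x_j).
\]
Apply Lemma \ref{lem:outer} to each inner sum. Sum the first term of (\ref{eq:outer}) over all typical sequences with the given $T$-marginals. By (\ref{eq:t3}), the result is at most $(1+2^{1-h})^N$. For the second term, use $\sum_{\mathcal{A}}\prod_j\nu(\tau'_j)\le\Gamma$. Hence
\[
\E W\le(1+n^{-c}/4)(1+2^{-m}\Gamma).
\]
The conditional error probability is at most $\min\{1,\E W-1\}$, and thus at most $\min\{1,2^{-m}\Gamma\}+n^{-c}/2$. Adding the probability of an atypical block proves (\ref{eq:rcu}).

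\emph{Code size.} The remaining calculation is standard \cite{ppv}. Put $I=-\log P(Z^n|T^n)$, and let $I'$ be a conditionally independent copy given $T^n$. Then
\[
\Gamma=\E\big[2^{I'}\mathbf{1}\{I'\le I\}\,\big|\,Z^n,T^n\big]\le2^I .
\]
If the channel is not a BEC, some value $t$ of positive probability has $P(1|t)\notin\{0,1/2,1\}$. Except with exponentially small probability, it occurs $\Omega(n)$ times in $T^n$. Then $I'$ contains an independent binomial summand with a fixed nonzero step, and so lies in any unit interval with probability $O(n^{-1/2})$. Thus, for either kind of channel, $\Gamma=O(n^{-\chi})2^I$ outside an event of exponentially small probability.

Let $U$ be uniform on $(0,1)$ and independent of $I$. For some $m'=m+\chi\log n-O(1)$, the bound (\ref{eq:rcu}) is at most
\[
\Pr\{I+\log(1/U)>m'\}+O(1/n).
\]
Condition on $U$ and apply the Berry--Esseen theorem. Since $\Phi$ is Lipschitz and $\E\log(1/U)<\infty$, this equals
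\[
\Phi\big((nH-m')/\sqrt{nV}\big)+O(n^{-1/2}).
\]
It is at most $\varepsilon$ for some $m'=nH-\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1)$. The dimension is at least $n-m$, which matches (\ref{eq:conv}) to within $O(1)$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

By Theorem \ref{thm:law}, the outage probability with an overhead of $\delta$ symbols tends to $1-\prod_{i>\delta}(1-q^{-i})$ as $\epsilon\to0$. Table \ref{tab:lim} evaluates this formula. The entries are limits, not simulation results; the constants in our proofs are too large to certify them at short lengths.

\begin{table}[htbp]
\centering
\caption{Limiting outage probability with $m=k+\delta$}
\label{tab:lim}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\delta$ & 0 & 1 & 2 & 3 & 4\\ \hline
$q=2$ & 0.711 & 0.422 & 0.230 & 0.120 & 0.061\\ \hline
$q=4$ & 0.311 & 0.082 & 0.021 & 0.005 & 0.001\\ \hline
\end{tabular}
\end{table}

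\section{Conclusion}\label{sec:con}

Over any fixed finite field, one explicit matrix serves a uniformly random active set asymptotically as well as a random matrix does. The same construction gives explicit linear codes within $O(1)$ bits of the optimum, at fixed error probability, on binary-input symmetric channels with finite output alphabet and capacity in $(0,1)$.

Three limitations remain. The search for the inner matrix is done only once, but its running time is a polynomial of large degree. Within polynomial construction time, the additive error terms are inverse polynomial, so we obtain no error exponent. Finally, our decoder is efficient only for erasures. We do not know whether these codes can be decoded in polynomial time on the binary symmetric channel with the same performance.

\end{document}
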